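# Local Dependence in Random Graph Models: Sharp Sparsity Thresholds and Rates of Normal Approximation

Claude

*Autonomous unpublished manuscript*

**Summary.** In a random graph with local dependence, edges may depend on each other arbitrarily inside neighborhoods, while dyads joining different neighborhoods are independent. For bounded edge variables and bounded neighborhoods, Schweinberger and Handcock (2015) proved that sums of configurations on $d$ nodes are asymptotically Gaussian if the within-neighborhood variance diverges and the between-neighborhood density is $O(n^{-\delta})$ with $\delta>d$. We find the smallest admissible $\delta$ for every connected pattern on $d\ge3$ nodes. It is determined by the minimum cuts of the pattern, and it is at most $1$ for binary edges and at most $3/2$ for real-valued edges. For triangles in binary graphs, $\delta>3$ becomes $\delta\ge 1/2$. At and above the threshold we obtain a Berry–Esseen bound whose order is exact for integer-valued statistics. These results follow from a finite-sample bound which is worst-case optimal in the number of nodes, the neighborhood size and the density. Finally, for counts of all copies of a pattern in a binary, undirected graph, sparsity can be dropped when the between-neighborhood probabilities are of a common order and enough neighborhoods are non-degenerate.

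*Keywords:* Berry–Esseen bound, local dependence, minimum cuts, social networks, Stein's method, subgraph counts

## 1. Introduction

Networks are commonly summarised by counts of small configurations, such as triangles and stars. A useful model should make the fluctuations of these counts tractable, which is difficult when edges are dependent. Schweinberger and Handcock (2015) proposed to confine the dependence to the neighborhoods of a partition of the $n$ nodes. Their main result, their Theorem 2, is a Central Limit Theorem for sums of configurations on $d$ nodes which leaves the dependence within neighborhoods unrestricted.

That theorem requires between-neighborhood edge probabilities of order $n^{-\delta}$ with $\delta>d$. The expected number of edges between neighborhoods is then $O(n^{2-\delta})=o(1)$, so a binary graph is, with high probability, the disjoint union of its neighborhoods. This raises the question of how many edges can join the neighborhoods before Gaussian behavior is lost.

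There are two difficulties. First, configurations which cross neighborhoods may carry most of the variance and cannot be discarded. Second, arbitrary within-neighborhood laws allow the variance to diverge arbitrarily slowly. The error of the normal approximation must therefore be compared with the true variance, whatever its order.

We describe the setting in Section 2. In Section 3.1 we bound the Kolmogorov distance to the Gaussian law by an explicit quantity divided by the true standard deviation, and we show that the order of this quantity cannot be reduced. In Section 3.2 we deduce the exact sparsity thresholds for connected patterns, bounded edge variables and bounded neighborhoods. The thresholds are exact for the class of statistics in the earlier theorem, in which one may sum over any set of $d$-tuples. Section 3.3 gives conditions under which counts over all $d$-tuples need no sparsity, and Section 3.4 treats special cases. All proofs are in Appendix A.

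*Related work.* Stewart (2024) and Fischer et al. (2025) obtained normal approximations for estimators in local dependence models with growing neighborhoods. Their sufficient statistics are sums of independent terms, one for each neighborhood or pair of neighborhoods. This excludes, for example, triangles with one edge inside a neighborhood and two edges leaving it. For Bernoulli random graphs, Ruciński (1988) characterised the asymptotic normality of subgraph counts, and Barbour et al. (1989) and Privault and Serafin (2020) obtained rates. General bounds for locally dependent sums (Barbour et al., 1989; Chen and Shao, 2004; Cai et al., 2026) add up absolute moments of all summands. They are effective only under lower bounds on the variance, which are not available here.

Kolmogorov bounds for functions of independent variables have been expressed through difference operators, contractions or fourth moments (Privault and Serafin, 2022; Döbler, 2023; Shao and Zhang, 2025). The first step of our proof belongs to this line of work and uses the monotonicity argument of Shao and Zhang (2019). Our addition is an estimate of the resulting error terms by the true variance and the smoothness parameter of Kim and Vu (2000). Schudy and Sviridenko (2011) combined quantities of these two kinds in tail inequalities.

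## 2. Local dependence and subgraph statistics

### 2.1. Random graphs

The $n$ nodes are partitioned into non-empty neighborhoods $\mathcal A_1,\dots,\mathcal A_K$ with at most $M$ nodes each. The edge variables $Y_{a,b}$, $a\ne b$, may be directed or undirected. They are uniformly bounded, and we rescale them to lie in $[-1,1]$. Put $U_{a,b}=\max(|Y_{a,b}|,|Y_{b,a}|)$.

*Definition:* **local dependence** (Schweinberger and Handcock, 2015). The *units* of the graph are the within-neighborhood subgraphs $\boldsymbol Y_{k,k}$ and the dyads $(Y_{a,b},Y_{b,a})$ with $a,b$ in different neighborhoods. The graph has local dependence if its units are independent. □

Throughout, $p\in[0,1]$ is a number such that $\mathbb E\,U_{a,b}\le p$ for all between-neighborhood dyads. Limits are taken as $K\to\infty$. Laws and statistics may depend on $K$, which we suppress in the notation.

*Definition:* **sparsity.** A sequence of graphs is *$\delta$-sparse* if there is a constant $A$ such that $\mathbb E\,U_{a,b}\le An^{-\delta}$ for all between-neighborhood dyads. It is *strictly $\delta$-sparse* if $\mathbb P(U_{a,b}\ne0)\le An^{-\delta}$ for all of them. □

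For bounded variables, the first notion is that of Schweinberger and Handcock. The two notions coincide for binary edges and for bounded counts.

### 2.2. Statistics

A *pattern* is a connected simple graph $H$ on $[d]=\{1,\dots,d\}$, $d\ge2$, with edge set $E(H)$.

*Definition:* **$H$-statistic.** An $H$-statistic is a sum $S=\sum_i s_i$ over the tuples $i=(i_1,\dots,i_d)$ of distinct nodes, where $s_i$ is a measurable function of the edge variables among $i_1,\dots,i_d$ such that
$$|s_i|\le\prod_{uv\in E(H)}U_{i_u,i_v}.\qquad\square \tag{1}$$

The main examples are the *product statistics*, given by $s_i=1(i\in\mathcal S)\prod_{uv\in E(H)}Y_{i_u,i_v}$ for an arbitrary set $\mathcal S$ of tuples. In directed graphs, an edge of $H$ may contribute either or both of its directions. If the graph is binary and undirected and $\mathcal S$ contains all tuples, we call $S$ the *full count* of $H$. Condition (1) also admits signed weights and counts of induced copies.

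Let $W_k$ be the sum of $s_i$ over the tuples inside $\mathcal A_k$. Put $W=\sum_kW_k$, $B=S-W$ and $\sigma^2=\mathbb V(S)$. The error of the normal approximation is
$$\rho(S)=\sup_{z}\left|\mathbb P\left(\frac{S-\mathbb ES}{\sigma}\le z\right)-\Phi(z)\right|,$$
with $\rho(S)=1$ if $\sigma=0$.

In this notation, Schweinberger and Handcock showed that $\rho(S)\to0$ for product statistics when $\delta>d$ and $\mathbb V(W)\to\infty$. Their proof uses that $M$ is bounded. It also uses that every term of $B$ contains a between-neighborhood edge, which is guaranteed by connectedness of $H$. We state both conditions explicitly.

## 3. Normal approximation

The results depend on the pattern through its cuts.

*Definition:* **minimum cuts.** For $1\le m\le d$, let $\kappa_m$ be the smallest number of edges of $H$ that join different parts of a partition of $[d]$ into $m$ non-empty parts. □

Thus $\kappa_1=0$, and $\kappa_m\ge m-1$ because $H$ is connected.

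### 3.1. A finite-sample bound

With the convention $0^0=1$, define
$$\Delta=M^d\max_{1\le m\le d-1}\left(\frac nM\right)^{m-1}p^{\kappa_m}.\tag{2}$$
Up to a constant, the $m$-th term bounds the expected number of configurations that have at least two nodes in a given neighborhood and meet $m-1$ others. It is an extension count in the spirit of Spencer (1990).

**Theorem 1.** Let $H$ be a pattern on $d$ nodes. There are constants $c,C>0$, depending only on $d$, with the following properties.

(a) Every $H$-statistic of a random graph with local dependence satisfies
$$\rho(S)\le C\,\Delta/\sigma.\tag{3}$$

(b) For all integers $n,M$ with $d\le M\le n/d$ and all $p\in[0,1]$, there is a binary, undirected graph with local dependence and these parameters, and a product statistic, such that $\sigma\ge c\,\Delta$ and $\rho(S)\ge1/4$. □

In the range of part (b), the largest possible value of $\sigma\rho(S)$ is therefore of exact order $\Delta$. Part (a) assumes neither sparsity, nor bounded neighborhoods, nor a lower bound on the variance.

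### 3.2. Sharp sparsity thresholds

For $d\ge3$, define
$$\delta_1(H)=\max_{2\le m\le d-1}\frac{m-1}{\kappa_m}\le1,\qquad \delta_2(H)=\max_{2\le m\le d-1}\frac{m-1/2}{\kappa_m}\le\frac32.\tag{4}$$
For $d=2$, the statistic is a sum of independent variables and sparsity plays no role.

**Theorem 2.** Let $d\ge3$. Consider $H$-statistics of a $\delta$-sparse sequence of random graphs with local dependence, with $M$ fixed. Below, $C$ depends only on $H$, $M$ and $A$.

(a) If $\delta\ge\delta_1(H)$, then $\rho(S)\le C/\sigma$. If $S$ is also integer-valued, then
$$\frac{3}{32\sigma+8}\le\rho(S)\le\frac C\sigma,\tag{5}$$
and $S$ is asymptotically Gaussian if and only if $\mathbb V(S)\to\infty$.

(b) Suppose that $\delta\ge\delta_2(H)$, or that the sequence is strictly $\delta$-sparse with $\delta\ge\delta_1(H)$. Then
$$\rho(S)\le C/\sqrt{\mathbb V(W)}.\qquad\square\tag{6}$$

Part (b) contains the earlier Central Limit Theorem and supplies it with a rate. Neither threshold can be lowered for any pattern. To state this, call $H$ a *core* if every homomorphism from $H$ to itself is an automorphism. Cliques and odd cycles are cores.

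**Theorem 3.** Let $H$ be a pattern on $d\ge3$ nodes. In each of the following cases there is a $\delta$-sparse sequence of undirected graphs with local dependence and $M\le 2d$, whose within-neighborhood laws do not depend on $K$, and there are product statistics with $\mathbb V(W)\to\infty$ and the stated properties.

(a) If $0\le\delta<\delta_1(H)$, the graphs are binary, $\mathbb V(S)\to\infty$, and $\liminf\rho(S)\ge1/4$. If $H$ is a core, $S$ can be taken to be the full count.

(b) If $0\le\delta<\delta_2(H)$, the edges take values in $[-1,1]$, and $S$ is uniform on $\{-1,1\}$ for all large $K$. □

Hence the condition $\delta>d$ can be replaced by exactly $\delta\ge\delta_1(H)$ for binary graphs, and by exactly $\delta\ge\delta_2(H)$ for bounded real-valued graphs. Since $\delta_1(H)\le1$, binary graphs with between-neighborhood probabilities $O(1/n)$ are covered for all patterns at once.

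The two thresholds reflect different obstructions. Below $\delta_1(H)$, a single edge can be contained in so many configurations that it dominates the statistic. Below $\delta_2(H)$, real-valued edges allow $B$ to cancel the fluctuations of $W$.

### 3.3. Normal approximation without sparsity

The examples in Theorem 3 use uneven sets of tuples or uneven edge probabilities. Once these are excluded, non-degeneracy of the neighborhoods can take the place of sparsity.

**Theorem 4.** Let $S$ be the full count of a pattern on $d\ge3$ nodes in a binary, undirected graph with local dependence. Suppose that all between-neighborhood edge probabilities lie in $[\eta p,p]$, where $0<\eta\le1$.

(a) Let $J=\sum_k\min\{\mathbb P(\boldsymbol Y_{k,k}\text{ has no edges}),\,\mathbb P(W_k>0)\}$. For every $p\in[0,1]$,
$$\rho(S)\le C\,M^d/\sqrt J,$$
where $C$ depends only on $d$ and $\eta$.

(b) If $p\le1-\eta$ and $\mathbb V(W)\ge\eta K$, then
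$$\rho(S)\le C\,K^{-1/(2d-4)},$$
where $C$ depends only on $d$, $M$ and $\eta$. □

Part (b) restricts the within-neighborhood laws only through $\mathbb V(W)$. For triangles it gives the rate $K^{-1/2}$.

### 3.4. Special cases

Trees have $\kappa_m=m-1$, cycles have $\kappa_m=m$ for $m\ge2$, and cliques have $\kappa_m=(m-1)(2d-m)/2$. Table 1 lists the resulting thresholds. For cliques, the required sparsity decreases with $d$, whereas the earlier requirement increases.

**Table 1.** Sparsity under which $\mathbb V(W)\to\infty$ implies a Central Limit Theorem when $M$ is bounded.

| pattern | earlier condition | binary edges | real-valued edges |
|---|---|---|---|
| triangle | $\delta>3$ | $\delta\ge1/2$ | $\delta\ge3/4$ |
| tree on $d$ nodes | $\delta>d$ | $\delta\ge1$ | $\delta\ge3/2$ |
| cycle on $d$ nodes | $\delta>d$ | $\delta\ge\frac{d-2}{d-1}$ | $\delta\ge\frac{2d-3}{2d-2}$ |
| clique on $d$ nodes | $\delta>d$ | $\delta\ge\frac2{d+1}$ | $\delta\ge\frac{2d-3}{(d-2)(d+1)}$ |

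Growing neighborhoods are covered by Theorem 1. If $M\le n$ and $p=O\{(n/M)^{-\delta_1(H)}\}$, then $\Delta=O(M^d)$, so $\sigma/M^d\to\infty$ suffices.

Consider finally the local triangle model of Schweinberger and Handcock, with given neighborhoods of bounded size and bounded within-neighborhood parameters. Every within-neighborhood subgraph has probability bounded away from zero. So $J$ is of the order of the number of neighborhoods with at least $d$ nodes, and $\mathbb V(W)=O(J)$. Theorem 4(a) then gives (6) for full counts, uniformly over all values of the between-neighborhood parameter.

## 4. Discussion

For bounded edge variables and bounded neighborhoods, the sparsity needed for Gaussian behavior is governed by the cuts of the pattern. In binary graphs it always permits a giant component, and for triangles it permits expected degrees of order $\sqrt n$.

The results treat the neighborhoods as given, so for latent neighborhoods they apply conditionally on the partition. For full counts of patterns that are not cores, $\delta\ge\delta_1(H)$ is sufficient, but we have not determined the smallest sufficient exponent. We also do not claim that the exponent in Theorem 4(b) is optimal for $d\ge4$.

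## A. Proofs

Conditional expectations of functions of independent variables $X_1,\dots,X_N$ are defined by integrating out the remaining coordinates. We use the Hoeffding decomposition
$$F-\mathbb EF=\sum_{Q\ne\emptyset}g_Q,\qquad g_Q=\sum_{L\subseteq Q}(-1)^{|Q\setminus L|}\,\mathbb E(F\mid X_L).$$
Each $g_Q$ depends only on $X_Q$ and integrates to zero in each of these coordinates. If $F$ is a sum of functions of at most $q$ coordinates, then $g_Q=0$ for $|Q|>q$, and orthogonality gives
$$\sum_j\mathbb V\{\mathbb E(F\mid X_j)\}\le\mathbb V(F),\qquad \sum_j\mathbb E\,\mathbb V(F\mid X_l,\ l\ne j)\le q\,\mathbb V(F).\tag{7}$$
For the Efron–Stein and Harris inequalities, see Boucheron et al. (2013). Constants $c,C>0$ may change from line to line.

**Lemma 1.** Let $X_1,\dots,X_N$ be independent. Let $F=\sum_\alpha f_\alpha$ be a finite sum, where $f_\alpha$ is a bounded measurable function of $X_{I_\alpha}$ and $1\le|I_\alpha|\le q$. Suppose that, for every non-empty $L$ and every $x_L$,
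$$\sum_{\alpha:\,I_\alpha\supseteq L}\mathbb E(|f_\alpha|\mid X_L=x_L)\le\Lambda.\tag{8}$$
If $\mathbb V(F)>0$, then $\rho(F)\le C\Lambda/\sqrt{\mathbb V(F)}$, where $C$ depends only on $q$. □

*Proof of Lemma 1.* By scaling, assume $\mathbb V(F)=1$. Put $G=\sum_{Q\neq\emptyset}g_Q/|Q|$. Take four independent copies $X^0,\dots,X^3$ of $X$, and write $\xi_j=(X^0_j,\dots,X^3_j)$. Let $X^{0,i}$ be $X^0$ with its $i$-th coordinate replaced by $X_i^1$. Define
$$Z=F(X^0)-\mathbb EF,\qquad a_i=F(X^0)-F(X^{0,i}),\qquad b_i=G(X^0)-G(X^{0,i}),$$
$$T_1=\tfrac12\sum_ia_ib_i,\qquad T_2=\tfrac12\sum_ia_i|b_i|.$$

*Step 1: reduction to two variances.* Interchanging $X_i^0$ and $X_i^1$ preserves the joint law and sends $(Z,a_i,b_i)$ to $(Z-a_i,-a_i,-b_i)$. Hence $\mathbb ET_2=0$. Moreover, $\sum_i\mathbb E(b_i\mid X^0)=\sum_i\sum_{Q\ni i}g_Q(X^0)/|Q|=Z$. For Lipschitz $\varphi$, the interchange therefore gives
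$$\mathbb E\{Z\varphi(Z)\}=\tfrac12\sum_i\mathbb E\,b_i\{\varphi(Z)-\varphi(Z-a_i)\}.\tag{9}$$
In particular, $\mathbb ET_1=1$.

Fix $z$ and let $\varphi$ be the bounded solution of $\varphi'(x)-x\varphi(x)=1(x\le z)-\Phi(z)$. The function $\varphi_1(x)=x\varphi(x)$ is non-decreasing and bounded by $1$ in absolute value (Chen et al., 2011, Lemma 2.3). The same holds for $\varphi_2(x)=\Phi(z)-1(x\le z)$, and $\varphi'=\varphi_1-\varphi_2$. By (9),
$$\mathbb P(Z\le z)-\Phi(z)=\mathbb E\{\varphi'(Z)(1-T_1)\}+\tfrac12\sum_i\mathbb E\,b_i\int_0^{a_i}\{\varphi'(Z)-\varphi'(Z-t)\}\,dt.$$
For $r=1,2$ and either sign of $a$, monotonicity gives
$$0\le\int_0^a\{\varphi_r(Z)-\varphi_r(Z-t)\}\,dt\le a\{\varphi_r(Z)-\varphi_r(Z-a)\}.$$
The contribution of $\varphi_r$ to the sum over $i$ is thus, in absolute value, at most
$$\tfrac12\sum_i\mathbb E\,|b_i|a_i\{\varphi_r(Z)-\varphi_r(Z-a_i)\}=2\,\mathbb E\{T_2\varphi_r(Z)\}\le2\,\mathbb E|T_2|,$$
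where the equality uses the interchange again. Consequently,
$$\rho(F)\le2\sqrt{\mathbb V(T_1)}+4\sqrt{\mathbb V(T_2)}.\tag{10}$$
It remains to bound both variances by $C\Lambda^2$.

*Step 2: dominating weights.* Applying the Hoeffding decomposition to each $f_\alpha$ shows that $G=\sum_\alpha\tilde f_\alpha$, where $\tilde f_\alpha$ depends only on $X_{I_\alpha}$, and that both $|f_\alpha|$ and $|\tilde f_\alpha|$ are at most
$$f^*_\alpha(x)=2^q\sum_{L\subseteq I_\alpha}\mathbb E(|f_\alpha|\mid X_L=x_L).$$
Let $w_\alpha$ be the sum of $f_\alpha^*\{(X_l^{t_l})_{l\in I_\alpha}\}$ over all $t\in\{0,1,2,3\}^{I_\alpha}$. We claim that, for every $j$ and every $Q$ with $|Q|\le2q$,
$$\sum_{\alpha:\,j\in I_\alpha}\mathbb E(w_\alpha\mid\xi_Q)\le C\Lambda.\tag{11}$$
Indeed, $w_\alpha$ is $2^q$ times a sum of at most $8^q$ terms. Given $\xi_Q$, each term has a conditional expectation of the form $\mathbb E(|f_\alpha|\mid X_L=x_L)$, with $L\subseteq Q\cap I_\alpha$ and $x_L=(X_l^{t_l})_{l\in L}$. There are at most $5^{2q}$ pairs $(L,t_L)$ with $L\subseteq Q$. For each pair, apply (8) to $L\cup\{j\}$, and integrate out $x_j$ if $j\notin L$. This proves (11).

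Define
$$R_i=\sum_{\alpha:\,i\in I_\alpha}\ \sum_{j\in I_\alpha}\ \sum_{\beta:\,j\in I_\beta}w_\alpha w_\beta.$$
Let $|Q|\le q$. Condition first on $\xi_{Q\cup I_\alpha}$ to sum over $\beta$, and then on $\xi_Q$ to sum over $\alpha$. Two applications of (11) give
$$\mathbb E(R_i\mid\xi_Q)\le C\Lambda^2.\tag{12}$$

*Step 3: resampling.* Let a superscript $(j)$ denote the interchange of $(X_j^0,X_j^1)$ with $(X_j^2,X_j^3)$. It preserves the joint law and every $w_\alpha$. Put $w_{ij}=\sum_{\alpha:\,i,j\in I_\alpha}w_\alpha$. Only terms with $i,j\in I_\alpha$ contribute to $a_i-a_i^{(j)}$ and $b_i-b_i^{(j)}$. Both differences are therefore at most $4w_{ij}$ in absolute value, also when $i=j$. For $r=1,2$, it follows that
$$|T_r-T_r^{(j)}|\le2\sum_iw_{ij}\,(|b_i|+|a_i^{(j)}|).$$
The Efron–Stein inequality states that $\mathbb V(T_r)\le\frac12\sum_j\mathbb E(T_r-T_r^{(j)})^2$. By the Cauchy–Schwarz inequality and the invariance of the weights,
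$$\mathbb V(T_r)\le4\sum_j\mathbb E\Big\{\Big(\sum_lw_{lj}\Big)\sum_iw_{ij}(a_i^2+b_i^2)\Big\}\le4q\sum_i\mathbb E\{R_i(a_i^2+b_i^2)\}.\tag{13}$$

*Step 4: recovering the true variance.* For $Q\ni i$, put $h_{i,Q}=g_Q(X^0)-g_Q(X^{0,i})$. Then
$$a_i=\sum_{Q\ni i}h_{i,Q},\qquad b_i=\sum_{Q\ni i}\frac{h_{i,Q}}{|Q|},\qquad\mathbb Eh_{i,Q}^2=2\,\mathbb Eg_Q^2.$$
Each $h_{i,Q}$ is a function of $\xi_Q$ that integrates to zero in each $\xi_l$, $l\in Q$.

Let $w\ge0$ be a bounded function of $\xi_I$. Divide the sets $Q$ into at most $2^{|I|}$ groups according to $Q\cap I$. Two distinct sets in one group differ at an index outside $I$, so the corresponding terms are orthogonal given $\xi_I$. Applying the Cauchy–Schwarz inequality across the groups yields
$$\mathbb E\{w(a_i^2+b_i^2)\}\le2^{|I|+1}\sum_{Q\ni i}\mathbb E(w\,h_{i,Q}^2).$$
Apply this to each term $w=w_\alpha w_\beta$ of $R_i$, with $I=I_\alpha\cup I_\beta$. By (12) and (13),
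$$\mathbb V(T_r)\le C\sum_i\sum_{Q\ni i}\mathbb E\{h_{i,Q}^2\,\mathbb E(R_i\mid\xi_Q)\}\le C\Lambda^2\sum_Q|Q|\,\mathbb Eg_Q^2\le C\Lambda^2.$$
Together with (10), this proves the lemma. □

In the remaining proofs, $q=\binom d2$. If $m\le d-1$, some partition of $[d]$ into $m$ parts leaves a given edge uncut, so $\kappa_m<|E(H)|$. A partition $P_1,\dots,P_m$ attaining $\kappa_m$ can therefore be labelled so that $P_1$ contains an edge $e_0$ of $H$. We call it a *rooted minimum cut*.

*Proof of Theorem 1.* (a) Apply Lemma 1 with the units as coordinates. Let $I_i$ consist of the units that contain a pair of nodes of the tuple $i$, so that $1\le|I_i|\le q$. To verify (8), fix a non-empty set $L$ of at most $q$ units. Let $\mathcal V$ be the union of the neighborhoods that these units meet. Then $|\mathcal V|\le2qM$.

If $I_i\supseteq L$, the set $R=\{u:i_u\in\mathcal V\}$ has at least two elements. Partition $[d]$ by taking $R$ as one part and grouping the other positions by neighborhood. This partition has $m\le d-1$ parts. The edges of $H$ that join different parts are mapped to distinct between-neighborhood dyads. None of these dyads is in $L$, because each has an end outside $\mathcal V$. By (1) and independence,
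$$\mathbb E(|s_i|\mid X_L=x_L)\le p^{\kappa_m}.$$
The number of tuples that give rise to a specified $R$ and a specified partition is at most
$$(2qM)^{|R|}\prod_{P\ne R}nM^{|P|-1}\le(2q)^dM^d(n/M)^{m-1}.$$
The number of such specifications depends only on $d$. Hence (8) holds with $\Lambda=C\Delta$.

(b) Let $m$ attain the maximum in (2), and take a rooted minimum cut $P_1,\dots,P_m$. Use $\lfloor n/M\rfloor\ge d$ neighborhoods of size $M$, including $\mathcal A_1$, and put any remaining nodes in one further neighborhood. Let all edges inside $\mathcal A_1$ equal a single Bernoulli$(1/2)$ variable $\zeta$. Let the other neighborhoods be complete, and let the between-neighborhood edges be Bernoulli$(p)$.

Let $\mathcal S$ consist of the tuples that place $P_1$ in $\mathcal A_1$ and $P_2,\dots,P_m$ in distinct other neighborhoods of size $M$. Then $|\mathcal S|\ge cM^d(n/M)^{m-1}$. Also $S=\zeta D$, where $D$ is independent of $\zeta$ and $\mathbb ED=|\mathcal S|p^{\kappa_m}\ge c\Delta$. Conditioning on $\zeta$ gives $\sigma\ge\mathbb ED/2$. Since $S$ has an atom of mass at least $1/2$ at zero, $\rho(S)\ge1/4$. □

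*Proof of Theorem 2.* Take $p=\min(1,An^{-\delta})$ and put
$$\Gamma=\max_{2\le m\le d-1}n^{m-1}p^{\kappa_m}.\tag{14}$$
Then $\Delta\le M^d\max(1,\Gamma)$. By (4), $\Gamma\le C$ if $\delta\ge\delta_1(H)$, and $\Gamma\le Cn^{-1/2}$ if $\delta\ge\delta_2(H)$.

(a) The upper bound follows from Theorem 1. By Chebyshev's inequality, $S$ lies within $2\sigma$ of its mean with probability at least $3/4$. This interval contains at most $4\sigma+1$ integers. An integer-valued $S$ therefore has an atom of mass at least $3/(16\sigma+4)$, and $\rho(S)$ is at least half of this mass.

(b) Since $\rho(S)\le1$, it suffices by (a) to show that $\sigma^2\ge c\,\mathbb V(W)$ whenever $\mathbb V(W)$ exceeds a suitable constant.

Let $\mathcal T_k$ be the set of tuples with at least two, but not all, of their nodes in $\mathcal A_k$. Then $S-W_k-\sum_{i\in\mathcal T_k}s_i$ does not depend on $\boldsymbol Y_{k,k}$. Let $\Pi_i$ be the product of the factors in (1) that belong to between-neighborhood dyads, so that $|s_i|\le\Pi_i$. A tuple in $\mathcal T_k$ meets $m$ neighborhoods for some $2\le m\le d-1$. There are at most $Cn^{m-1}$ such tuples, and for each of them $\Pi_i$ has at least $\kappa_m\ge1$ independent factors. Thus
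$$\sum_{i\in\mathcal T_k}\mathbb E\,\Pi_i\le C\Gamma.\tag{15}$$

Suppose that $\delta\ge\delta_2(H)$. By (15), $\mathbb E(S\mid\boldsymbol Y_{k,k})$ equals $W_k$ plus a constant plus a term bounded by $C\Gamma$ in absolute value. The first inequality in (7) and the triangle inequality give
$$\sigma\ge\sqrt{\mathbb V(W)}-C\Gamma\sqrt K\ge\sqrt{\mathbb V(W)}-C,$$
as required.

Suppose instead that the sequence is strictly $\delta$-sparse with $\delta\ge\delta_1(H)$. If $p>1/2$, then $n$ and $\mathbb V(W)$ are bounded, so assume $p\le1/2$. The count leading to (15) now gives $\sum_{i\in\mathcal T_k}\mathbb P(\Pi_i\ne0)\le C$, and each summand is at most $1/2$. The events $\{\Pi_i=0\}$ are decreasing in the independent between-neighborhood indicators $1(U_{a,b}\ne0)$. By Harris's inequality they are positively correlated, so
$$\mathbb P(\Pi_i=0\text{ for all }i\in\mathcal T_k)\ge\prod_{i\in\mathcal T_k}\{1-\mathbb P(\Pi_i\ne0)\}\ge e^{-2C}.$$
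This event is determined by the between-neighborhood dyads. On it, the conditional variance of $S$ given all units other than $\boldsymbol Y_{k,k}$ equals $\mathbb V(W_k)$. The second inequality in (7) gives $q\sigma^2\ge e^{-2C}\,\mathbb V(W)$. □

*Proof of Theorem 3.* Put $p=n^{-\delta}$ and let $K$ be large.

(a) Choose $2\le m\le d-1$ with $\delta\kappa_m<m-1$, and a rooted minimum cut $P_1,\dots,P_m$. Let $\mathcal A_k=\{(k,u):u\in[d]\}$. Call the neighborhoods with $k=2,4,8,\dots$ *detached*. Each of them carries a copy of $H$ with probability $1/2$, is empty otherwise, and has no edges to other neighborhoods. Let $\mathcal C_1=\{1\}$, and assign the remaining indices in rotation to classes $\mathcal C_2,\dots,\mathcal C_m$.

Call $(k,u)$ *active* if $k\in\mathcal C_j$ and $u\in P_j$ for some $j$. For active nodes $(k,u)$ and $(l,v)$ with $uv\in E(H)$, the edge is present with probability $1$ if $k=l$, and independently with probability $p$ if $k\ne l$. The one exception is the edge $e_0$ in $\mathcal A_1$, which is a Bernoulli$(1/2)$ variable $\zeta$. There are no other edges.

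Let $\mathcal S$ contain the tuple $((k,u))_{u\in[d]}$ of each detached neighborhood, and all tuples with $i_u=(k_j,u)$ for $u\in P_j$, where $k_j\in\mathcal C_j$. Then $S=W+\zeta D$, where $W$ is Binomial$(\lfloor\log_2K\rfloor,1/2)$, the variables $W,\zeta,D$ are independent, and
$$\mathbb ED\ge c\,n^{m-1-\delta\kappa_m}.$$
Hence $\mathbb V(W)\to\infty$, and $\sigma\ge\mathbb ED/2$ grows at least like a positive power of $n$. With probability at least $1/2$, $S$ lies in a fixed interval of length $O(\log K)=o(\sigma)$. It follows that $\liminf\rho(S)\ge1/4$.

Now let $H$ be a core. By connectedness, a copy of $H$ lies either in one detached neighborhood or among the active nodes. The map $(k,u)\mapsto u$ is a homomorphism from the graph on the active nodes to $H$. Its composition with any copy of $H$ is thus an automorphism, so the copy uses the unique edge that is mapped to $e_0$. The full count therefore equals $|\mathrm{Aut}(H)|\,W+\zeta D'$, with $D'\ge D$ independent of $\zeta$, and its within-neighborhood part is $|\mathrm{Aut}(H)|\,W$. The preceding argument applies unchanged.

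(b) Choose $2\le m\le d-1$ with $\delta\kappa_m<m-1/2$, a rooted minimum cut, and $\gamma\in(0,1/2)$ with $\gamma>\delta\kappa_m-(m-1)$. Each neighborhood consists of a first and a second copy of $[d]$. Assign the indices $2,\dots,K$ in rotation to classes $\mathcal C_1,\dots,\mathcal C_m$, and let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs.

All within-neighborhood edge variables equal $1$, with two exceptions. For $k\in\mathcal C_1$, the edge $e_0$ equals $\varepsilon_k$ in the first copy and $-k^{-\gamma}\varepsilon_k$ in the second. In $\mathcal A_1$, it equals $\varepsilon_1$ in the second copy.

Put $\mathcal C=\{k\in\mathcal C_1:k>K/2\}$ and $t=\prod_{j\ge2}|\mathcal C_j|$, and let $e\ge1$ be the number of edges of $H$ leaving $P_1$. For large $K$, the choice of $\gamma$ gives $tp^{\kappa_m}\ge k^{-\gamma}$ for all $k\in\mathcal C$. So there are $p_k\in(0,p]$ with
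$$t\,p_k^{\,e}\,p^{\kappa_m-e}=k^{-\gamma}.$$
Let the edge variables that join $\mathcal A_k$, $k\in\mathcal C$, to neighborhoods outside $\mathcal C_1$ equal the constant $p_k$. Let all other between-neighborhood variables equal the constant $p$. The sequence is $\delta$-sparse.

Let $\mathcal S$ contain the second copy of each $\mathcal A_k$ with $k\in\mathcal C\cup\{1\}$. For each $k\in\mathcal C$, let it also contain the $t$ tuples that take $P_1$ from the first copy of $\mathcal A_k$ and, for $j\ge2$, take $P_j$ from the first copy of a neighborhood in $\mathcal C_j$. Then
$$B=\sum_{k\in\mathcal C}k^{-\gamma}\varepsilon_k,\qquad W=\varepsilon_1-B.$$
Hence $S=\varepsilon_1$, while $\mathbb V(W)\ge cK^{1-2\gamma}\to\infty$. □

*Proof of Theorem 4.* (a) We may assume $J\ge2d$, since the bound is otherwise trivial. Let $R\subseteq[d]$ contain an edge of $H$, and let $e(R)$ be the number of edges between $R$ and its complement. For an injection $\psi$ from $[d]\setminus R$ to the nodes, let $t(\psi)$ be the probability that $\psi$ maps all edges of $H$ inside $[d]\setminus R$ to edges of the graph. Put
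$$\omega_R=p^{e(R)}\sum_\psi t(\psi),$$
so that $\omega_{[d]}=1$. Let $\omega=\max_R\omega_R$.

Apply Lemma 1, now letting $I_i$ consist only of the units that contain the image of an edge of $H$. Define $L$, $\mathcal V$ and $R$ as in the proof of Theorem 1. Then $R$ contains an edge of $H$. If $\psi$ is the restriction of $i$ to $[d]\setminus R$, independence of the units gives $\mathbb E(s_i\mid X_L=x_L)\le p^{e(R)}t(\psi)$. There are at most $(2qM)^d$ choices for the restriction of $i$ to $R$. So (8) holds with
$$\Lambda=CM^d\omega.\tag{16}$$

For a lower bound on $\sigma$, fix $R$ with $\omega_R=\omega$. Let $\omega^{(k)}$ be the part of $\omega_R$ that comes from injections avoiding $\mathcal A_k$, and put $\mu_k(y)=\mathbb E(S\mid\boldsymbol Y_{k,k}=y)$. Suppose that $y$ contains a copy of $H$. Consider the tuples that agree with this copy on $R$ and avoid $\mathcal A_k$ elsewhere. Their terms vanish when $\boldsymbol Y_{k,k}$ is empty, and all other terms are non-decreasing in $y$. Hence
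$$\mu_k(y)-\mu_k(\text{empty})\ge\eta^q\omega^{(k)}.$$
Let $r_k$ be the $k$-th summand of $J$. The values of $\mu_k$ on two events of probability at least $r_k$ are separated by $\eta^q\omega^{(k)}$, so
$$\mathbb V\{\mu_k(\boldsymbol Y_{k,k})\}\ge\tfrac12r_k\,(\eta^q\omega^{(k)})^2.$$
Each injection meets at most $d$ neighborhoods, and therefore $\sum_kr_k\omega^{(k)}\ge(J-d)\omega\ge J\omega/2$. By (7) and the Cauchy–Schwarz inequality, $\sigma^2\ge\eta^{2q}J\omega^2/8$. Lemma 1 and (16) complete the proof of (a).

(b) We may assume that $K$ is large, and we have $K\le n\le MK$. Define $\Gamma$ by (14). If $\Gamma\le1$, then $p\le n^{-\delta_1(H)}$, and (6) gives $\rho(S)\le CK^{-1/2}$, which suffices. Assume $\Gamma>1$, so that $p>0$ and $\Delta\le C\Gamma$.

Let $\tau_k=\mathbb P(W_k>0)$. Since $0\le W_k\le M^d$, we have $\sum_k\tau_k\ge\eta M^{-2d}K$. Fix $2\le m\le d$ and a partition $P_1,\dots,P_m$ attaining $\kappa_m$. Given an ordered choice of $m$ distinct neighborhoods that each contain a copy of $H$, form a tuple by taking the positions in $P_j$ from a copy in the $j$-th of them. Conditionally on the within-neighborhood subgraphs, this tuple is a copy of $H$ with probability at least $(\eta p)^{\kappa_m}$. Different choices give different tuples, so
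$$\mathbb EB\ge(\eta p)^{\kappa_m}\Big(\sum_k\tau_k-d\Big)^m\ge c\,n^mp^{\kappa_m}.\tag{17}$$
For $2\le m\le d-1$, splitting one vertex off a part shows that $\kappa_{m+1}\le\kappa_m+d-2$. Apply (17) to the maximiser $m$ in (14) and to $m+1$. This gives
$$\mathbb EB\ge c\,n\Gamma\max(1,np^{d-2})\ge c\,n\Gamma\,n^{1/(2d-4)}\sqrt p,\tag{18}$$
where we used $\max(1,x)\ge x^{1/(2d-4)}$.

For a between-neighborhood edge $e$ with probability $p_e$, put $\partial_e=\mathbb E(S\mid Y_e=1)-\mathbb E(S\mid Y_e=0)$. Then $p_e\partial_e$ is the expected number of copies that use $e$. Every copy counted by $B$ uses such an edge, so $\sum_ep_e\partial_e\ge\mathbb EB$. By (7) and the Cauchy–Schwarz inequality,
$$\sigma^2\ge\sum_ep_e(1-p_e)\,\partial_e^2\ge\frac{\eta\,(\mathbb EB)^2}{n^2p}.$$
With (18), this yields $\sigma\ge c\,\Gamma n^{1/(2d-4)}$. The claim follows from Theorem 1. □

## References

Barbour, A. D., M. Karoński, and A. Ruciński (1989). A central limit theorem for decomposable random variables with applications to random graphs. *Journal of Combinatorial Theory, Series B 47*, 125–145.

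Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford: Oxford University Press.

Cai, Z.-J., Q.-M. Shao, and Z.-S. Zhang (2026). Refined Berry–Esseen bounds under local dependence. arXiv:2602.02217.

Chen, L. H. Y., L. Goldstein, and Q.-M. Shao (2011). *Normal Approximation by Stein's Method*. Heidelberg: Springer.

Chen, L. H. Y. and Q.-M. Shao (2004). Normal approximation under local dependence. *Annals of Probability 32*, 1985–2028.

Döbler, C. (2023). The Berry–Esseen bound in de Jong's CLT. arXiv:2307.03189.

Fischer, A., G. Reinert, and W. Xu (2025). Stein's method of moment estimators for local dependency exponential random graph models. arXiv:2503.13191.

Kim, J. H. and V. H. Vu (2000). Concentration of multivariate polynomials and its applications. *Combinatorica 20*, 417–434.

Privault, N. and G. Serafin (2020). Normal approximation for sums of weighted U-statistics – application to Kolmogorov bounds in random subgraph counting. *Bernoulli 26*, 587–615.

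Privault, N. and G. Serafin (2022). Berry–Esseen bounds for functionals of independent random variables. *Electronic Journal of Probability 27*. arXiv:2010.04387.

Ruciński, A. (1988). When are small subgraphs of a random graph normally distributed? *Probability Theory and Related Fields 78*, 1–10.

Schudy, W. and M. Sviridenko (2011). Bernstein-like concentration and moment inequalities for polynomials of independent random variables: multilinear case. arXiv:1109.5193.

Schweinberger, M. and M. S. Handcock (2015). Local dependence in random graph models: characterization, properties and statistical inference. *Journal of the Royal Statistical Society, Series B 77*, 647–676.

Shao, Q.-M. and Z.-S. Zhang (2019). Berry–Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. *Annals of Probability 47*, 61–108.

Shao, Q.-M. and Z.-S. Zhang (2025). Berry–Esseen bounds for functionals of independent random variables. *Stochastic Processes and their Applications 183*.

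Spencer, J. (1990). Counting extensions. *Journal of Combinatorial Theory, Series A 55*, 247–255.

Stewart, J. R. (2024). Rates of convergence and normal approximations for estimators of local dependence random graph models. arXiv:2404.11464.
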